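# The Price of Drift in Restless Bandits: Horizon, Minimum Transition Probability and the Joint State Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Hung, Hsieh and Wang study discounted restless bandits with $N$ arms, $S$ states per arm, $K$ activations per step and variation budget $B$. They assume that every non-zero transition probability is at least $p$, and their regret bound carries the factor $H^2/p$, where $H=1/(1-\gamma)$. We ask how far this factor can be reduced. Let

$$D(m)=\min\{H,\sqrt{H/p},\,m/p\},\qquad \mathcal R(m)=H^{4/3}\big(S\,D(m)\,B\big)^{1/3}T^{2/3}.$$

We prove that every learner has regret $\widetilde\Omega(K^{2/3}\mathcal R(S))$ in their model. With a fixed Lagrange multiplier, the minimax regret is $\widetilde\Theta(N^{2/3}\mathcal R(S))$, so the horizon exponent is $4/3$, $3/2$ or $5/3$ according to the size of $Hp$. With an enforced budget $K=1$, the minimax regret is $\widetilde\Theta(\mathcal R(S^N))$ for each fixed $N$. Thus drift makes the size of the joint state space appear in the regret, although the arms evolve independently.

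## 1 Introduction

A restless multi-armed bandit (RMAB) models a planner who divides a limited number of interventions among independently evolving Markov decision processes (MDPs) [2]. Typical arms are patients, queues or wireless channels. Their dynamics are usually unknown and may change while they are being learned.

Hung, Hsieh and Wang [1] formulate this problem with discounting and without resets. They report regret $\widetilde O(N^2B^{1/4}T^{3/4})$ for a Lagrangian proxy, and emphasize that the joint state count $S^N$ does not appear. Their analysis assumes a floor $p$ on the non-zero transition probabilities and pays a factor $H^2/p$. They give no lower bound, and they list the relaxed regret as a limitation.

Existing lower bounds do not show what this factor should be. They obtain their horizon dependence from transitions of probability about $1/H$, which the floor forbids. This leads to the question:

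> *How costly is drift when small transition probabilities are excluded, and does the answer change when the activation budget is enforced?*

We answer both parts with matching upper and lower bounds. Two ideas drive the results.

- **The floor limits amplification.** A perturbation of size $\delta$ changes a value function on $m$ states by $O(HD(m)\delta)$. A slowed random walk attains this bound while revealing the perturbation as slowly as possible.
- **The budget lets arms share memory.** Arms competing for one activation can pass carries to each other. Together they implement a walk of nearly $S^N$ positions, driven by a single drifting arm.

For example, fix $p$ and let $N$ and $S$ be polylogarithmic in $H$. The worst-case regret is then $\widetilde\Theta(H^{4/3}B^{1/3}T^{2/3})$ at a fixed multiplier and $\widetilde\Theta(H^{3/2}B^{1/3}T^{2/3})$ under a hard budget. When $B=0$, neither $p$ nor $S^N$ appears in our upper bounds.

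## 2 Related Work

**Offline RMABs.** The Lagrangian relaxation is due to Whittle [2], and policies derived from it can be far from optimal under discounting [4]. Papadimitriou and Tsitsiklis [3] made restless arms simulate a computation in order to prove PSPACE-hardness. We use that idea for a statistical lower bound.

**Online learning in MDPs.** Restarts and independently resampled blocks give the rate $B^{1/3}T^{2/3}$ for bandits [5]. Drifting MDPs are treated in [6–8], and piecewise-stationary MDPs in [10].

The closest lower bound is the episodic $\Omega(H^{2/3}(S|\mathcal A|B)^{1/3}T^{2/3})$ of Mao et al. [7], built on the chain of [9]. It counts one value gap per episode, so it corresponds to our exponent $5/3$ in the regime $Hp\le1$. We know of no earlier minimax result for $Hp\gg1$.

Our learner combines R-max [17], the $1/n$ bonus of Lee and Oh [18], and an expansion over components as in factored MDPs [19].

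**Sensitivity of Markov chains.** Perturbation bounds of order $m/p$ go back to O'Cinneide [14] and Solan [15]. Hellman and Cover [20] used counters to detect a small bias with finite memory. The term $\sqrt{H/p}$ rests on the total-variance argument [16]. Our contribution is to show that these quantities determine the minimax regret, and that a hard budget raises $m$ from $S$ to $S^N$.

**Online learning in RMABs.** Wang et al. [11] define Lagrangian regret at both a fixed and an optimal multiplier. Shisher et al. [12] obtain $\widetilde O(T^{2/3})$ episodic Lagrangian regret under drift, assuming that each state–action pair can be visited in every episode. Li et al. [13] consider abrupt changes.

## 3 Problem Statement

### 3.1 Non-Stationary Restless Bandits

Arm $i\in[N]$ has at most $S$ states, actions $\{0,1\}$, a known reward $R_i\in[0,1]$, and unknown kernels $P_{t,i}$ fixed in advance. All states are observed. Bold symbols denote joint objects, so $\mathbf P_t=\bigotimes_iP_{t,i}$ and $\mathbf R=\sum_iR_i$.

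Write $\|P-P'\|=\max_{s,a}\|P(\cdot|s,a)-P'(\cdot|s,a)\|_1$. As in [1], an instance is *admissible* if every non-zero transition probability is at least $p$ and

$$\sum_{t,i}\|P_{t+1,i}-P_{t,i}\|\le B.$$

At time $t$ the learner selects a stationary joint policy $\pi_t$ and plays $\mathbf a_t\sim\pi_t(\mathbf s_t)$. A policy is *feasible* if it never activates more than $K$ arms.

### 3.2 Optimal Policy and Regret

Define

$$V^\pi_{\mathbf P,\lambda}(\mathbf s)=\mathbb E\sum_{h\ge0}\gamma^h\big[\mathbf R(\mathbf s_h,\mathbf a_h)-\lambda(\|\mathbf a_h\|_1-K)\big],\qquad \mathbf s_0=\mathbf s.$$

We consider three versions of

$$\sum_{t=1}^T\Big(\max_\pi V^\pi_{\mathbf P_t,\lambda}(\mathbf s_t)-V^{\pi_t}_{\mathbf P_t,\lambda}(\mathbf s_t)\Big).$$

| Regret | Multiplier | Policies |
|---|---|---|
| $\mathrm{Reg}_\star$, the proxy of [1] | $\lambda_t^*\in\arg\min_{\lambda\ge0}\max_\pi V^\pi_{\mathbf P_t,\lambda}(\mathbf s_t)$ | unrestricted |
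| $\mathrm{Reg}_\lambda$, as in [11] | a known constant $\lambda\ge0$ | unrestricted |
| $\mathrm{Reg}_{\rm hard}$, the unrelaxed regret | $0$ | feasible, for learner and benchmark |

Put $\Lambda=NSH/p$ and $L=\log(2NST)$. The letters $c,C$ denote positive absolute constants that may change between uses. Throughout, for a sufficiently large absolute constant $C_0$,

$$\gamma\ge\tfrac12,\qquad p\le\tfrac18,\qquad T\ge(\Lambda L)^{C_0}\max\{1,B\}.\tag{1}$$

## 4 Methodology

We first describe the two hard instances, and then the learner that matches them.

### 4.1 A Slow Random Walk

**Timers.** A $k$-timer has states $0,\dots,k$. A *tick* moves $y<k$ to $y+1$ or to $0$, each with probability $1/2$. Let $\tau_k$ be the number of ticks needed to reach $k$ from $0$. From any other state, the time is stochastically smaller.

Put $o_k=1/\mathbb E\gamma^{\tau_k+1}-1$. Conditioning on the tick after the first visit to $k$ gives

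$$1/\mathbb E\gamma^{\tau_{k+1}}=1+2o_k,\qquad o_{k+1}=2o_k/\gamma+o_0.\tag{2}$$

In particular, $1/H\le o_0\le2/H$ and $2o_k\le o_{k+1}\le5o_k$.

**Parameters.** Given $m\ge4$, set $q=\max\{2p,1/(4H)\}$. Let $\ell\ge4$ be the largest power of two not exceeding $\min\{m,8\sqrt{qH}\}$. Let $k\ge1$ be minimal with $o_k\ge q/\ell^2$. Since $q/\ell^2\ge1/(64H)$ and $o_1\le10/H$,

$$q/\ell^2\le o_k\le640\,q/\ell^2,\qquad k+1\le3\log_2H,\qquad \ell/q\ge D(m)/4.\tag{3}$$

Also, $1-\gamma^n\le n/H$ and $o_k\le10$ give

$$\mathbb E[\tau_k+1]\ge Ho_k/(1+o_k)\ge cHq/\ell^2.\tag{4}$$

**The arm.** Take $m=\bar S$, a power of two. A state consists of a $k$-timer, a label $j$ modulo $\bar S/\ell$, and a position $x\in\{0,\dots,\ell-1\}$. The reward is $x/\ell$.

While the timer is below $k$, it ticks and nothing else changes. At $k$, the timer resets to $0$, the label increases by one, and

$$x\mapsto x\pm1\pmod\ell\quad\text{with probability}\quad q\pm\varepsilon(2a-1)\theta_{j,x}.\tag{5}$$

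With the remaining probability, $x$ stays fixed. We call the $\bar S$ states with timer $k$ *cells*. Each cell has an unknown parameter $\theta_{j,x}\in[-1,1]$. The floor holds whenever $\varepsilon\le q/2$.

### 4.2 Spreading the Walk over the Arms

Let $d=N-K+1$. Time is divided into rounds of $\kappa=3d-1$ slots, and each arm keeps a clock modulo $\kappa$. Put $\gamma_*=\gamma^\kappa$ and $H_*=1/(1-\gamma_*)$, so that $H/\kappa\le H_*\le H$.

Choose $q,\ell,k$ as above, using the discount $\gamma_*$ and $m=\bar S^d$. Factor $\ell=\ell_1\cdots\ell_d$ into powers of two that are at most $\bar S$, with $\ell_1=\min\{\ell,\bar S\}$. Arm $i\le d$ stores the digit $x_i\in\{0,\dots,\ell_i-1\}$ of

$$x=\sum_{i\le d}x_i\,\ell_1\cdots\ell_{i-1}.$$

Adding an input $e\in\{-1,0,1\}$ replaces $x_i$ by $(x_i+e)\bmod\ell_i$ and produces the carry $\lfloor(x_i+e)/\ell_i\rfloor$. The carry of arm $d$ is discarded.

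Arm 1 also stores the walk's timer and a label modulo $\bar S/\ell_1$. Every arm has a four-valued buffer, a fault flag and a penalty $k'$-timer. An arm is *clear* when its penalty timer is at $k'$. The system starts at the beginning of a round, with all arms clear and buffers and flags empty. A round has three stages.

1. **Move slot.** Arm 1 performs one step of Section 4.1 on its own digit, with parameters $\theta_{j,x_1}$, and stores its carry. The other arms' actions have no effect. Each clear arm earns $1/2$. Each arm $i\le d$, clear or not, also earns $x_i\ell_1\cdots\ell_{i-1}/(5N\ell)$. No other slot pays a reward.
2. **Links $i=1,\dots,d-1$.** Each link has three slots, labelled $-1,0,1$.
   - Arm $i$ commits a fault if it is passive in a slot whose label differs from its carry.
   - Arm $i+1$ takes as input the label of the first slot in which it is active, and adds it at the end of the link. If it is never active, it commits a fault and takes input $0$.
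   - Each of the $K-1$ arms without a digit commits a fault if it is passive in any link slot.
3. **Closing slot.** A clear arm that committed a fault sets its penalty timer to $0$. Arms that were not clear tick their penalty timers. Buffers and flags are emptied.

A feasible schedule without faults exists in every round. Conversely, if no arm commits a fault, the budget leaves the receiver only the slot labelled by the sender's carry. In that case $x$ is updated correctly modulo $\ell$.

### 4.3 Optimistic Planning with Restarts

The learner uses the normalized reward $r=\mathbf R/N$. For a window length $W\le T$, set

$$\eta=NL\sqrt{SH/W},\qquad \iota=4NL,\qquad \rho=\frac p{8H},\qquad n_0=2\iota(NS/\rho)^2.$$

**Algorithm 1.** Discard all data every $W$ steps. Replan at each restart, and whenever the visit count of some $(i,s,a)$ becomes a power of two, as follows.

1. Record the counts $n_i(s,a)$ and the empirical kernels $\hat P_i$.
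2. Call $(\mathbf s,\mathbf a)$ *known* if $n_i(s_i,a_i)\ge n_0$ for all $i$. For such a pair, set
$$b(\mathbf s,\mathbf a)=\min\Big\{1,\ \frac{6H\iota}{\eta}\sum_i\frac1{n_i(s_i,a_i)}\Big\}.$$
3. Solve $\bar V=\max_{\|\mathbf a\|_1\le K}\bar Q$, where $\bar Q=r+b+\gamma\hat{\mathbf P}\bar V$ at known pairs and $\bar Q=2H$ elsewhere.
4. Follow a deterministic greedy policy until the next replanning.

## 5 Theoretical Analysis

### 5.1 Main Results

**Theorem 5.1 (Separate arms).** *Let $S\ge12\log_2H$. For every learner there is an admissible instance, with $\lambda_t^*=0$ throughout, on which*

$$\mathbb E\,\mathrm{Reg}_\star\ge c\,K^{2/3}\,\mathcal R(S)/\log\Lambda.$$

*The same bound holds for $\mathrm{Reg}_{\rm hard}$. For $\mathrm{Reg}_\lambda$ with $\lambda\le1/2$, it holds with $N$ in place of $K$.*

**Theorem 5.2 (Coupled arms).** *Let $H\ge12N^2$. Let $\bar S$ be the largest power of two not exceeding $S/(216N\log_2^2H)$, and suppose that $\bar S\ge4$. For every learner there is an admissible instance, in which only one arm drifts, such that*

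$$\mathbb E\,\mathrm{Reg}_{\rm hard}\ge\frac{c\,\mathcal R(\bar S^{\,N-K+1})}{N^3\log\Lambda}.$$

**Theorem 5.3 (Upper bounds).** *With a suitable $W$, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Reg}_{\rm hard}\le CL\big(N^{5/3}\mathcal R(S^N)+N^2H^{3/2}\sqrt{ST}\big).$$

*Applied separately to each arm, it runs in polynomial time and satisfies*

$$\mathbb E\,\mathrm{Reg}_\lambda\le C(1+\lambda)L\big(N^{2/3}\mathcal R(S)+NH^{3/2}\sqrt{ST}\big).$$

**Remark 5.4.** For $B\ge1$, condition (1) makes the $\sqrt T$ terms negligible. The bounds then match up to logarithms in two settings. The first is a fixed multiplier $\lambda\le1/2$, where $m=S$. The second is a hard budget $K=1$ with $N$ fixed, where $m=S^N$.

| Regime | $\mathcal R(m)/(B^{1/3}T^{2/3})$ |
|---|---|
| $Hp\le1$ | $H^{5/3}S^{1/3}$ |
| $1\le Hp\le m^2$ | $H^{3/2}p^{-1/6}S^{1/3}$ |
| $Hp\ge m^2$ | $H^{4/3}p^{-1/3}(Sm)^{1/3}$ |

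In the last regime, enforcing the budget changes the state dependence from $S^{2/3}$ to $S^{(N+1)/3}$.

**Remark 5.5.** Take $p=1/8$, $K=1$, $N=\lceil\log_2H\rceil$ and $S=\lceil864N\log_2^2H\rceil$. For every $\delta>0$, Theorem 5.2 rules out a hard-budget bound of the form $\mathrm{poly}(N,S,\log T)\,H^{3/2-\delta}B^{1/3}T^{2/3}$. At a fixed multiplier, such a bound holds with $\delta=1/6$.

### 5.2 Proof Sketch

We first bound the effect of a perturbation on any value function (Lemmas 5.6 and 5.7). We then show that the first-order gain from a hidden perturbation translates into regret (Lemma 5.8), and that the walk has the largest possible gain (Lemma 5.9). Finally, Lemma 5.10 splits the learner's regret into estimation error, drift and bonuses. The appendices contain the full proofs.

### 5.3 Sensitivity of Value Functions

For $f:\mathcal S^N\to[0,H]$ and $\mathbf s'\sim\mathbf P(\cdot|\mathbf s,\mathbf a)$, let $\partial f=f(\mathbf s')-f(\mathbf s)$. Define

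$$v_f(\mathbf s,\mathbf a)=\mathbb E(\partial f)^2,\qquad \psi_f(\mathbf s,\mathbf a)=\min\big\{H,\ \sqrt{v_f/p},\ \mathbb E|\partial f|/p\big\}.$$

Suppose that $P_i$ has floor $p$. Let $u$ be a signed measure of total mass zero, supported within the support of $P_i(\cdot|s_i,a_i)$. Then

$$\big|(u\otimes\mathbf P_{-i})f\big|=\Big|\mathbb E\Big[\frac{u(s_i')}{P_i(s_i'|s_i,a_i)}\,\partial f\Big]\Big|\le\|u\|_1\,\psi_f.\tag{6}$$

Indeed, the $L^1$, $L^2$ and $L^\infty$ norms of the ratio are at most $\|u\|_1$, $\|u\|_1/\sqrt p$ and $\|u\|_1/p$, respectively.

**Lemma 5.6.** *Suppose that $f$ takes at most $m$ values and that $\mathbf Pf\le f+1$ at every pair used by $\pi$. Then, from every state,*

$$\mathbb E^\pi\sum_h\gamma^hv_f\le4H^2,\qquad \mathbb E^\pi\sum_h\gamma^h\psi_f\le4HD(m).$$

**Lemma 5.7.** *Fix a deterministic joint policy, joint rewards in $[0,2]$, and a set of joint states that are made absorbing. Let $f,f'$ be the resulting values under $\mathbf P,\mathbf P'$. Suppose that each $P_i$ has floor $p$ and that $\sum_i\|P_i-P_i'\|\le\delta$. If $\delta<p/2$, suppose also that $P_i'$ vanishes wherever $P_i$ does. Then*

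$$\|f-f'\|_\infty\le16HD(S^N)\,\delta.$$

### 5.4 From Sensitivity to Regret

Consider an RMAB whose rewards do not depend on actions. Let $N'$ of its arms contain, in total, $M$ disjoint sets of states called cells. For $s$ in cell $z$, suppose that

$$P^\theta(\cdot|s,a)=P^0(\cdot|s)+\varepsilon(2a-1)\theta_zu_s,\qquad u_s=\delta_{s^+}-\delta_{s^-},\qquad P^0(s^\pm|s)=q\ge2p.$$

No other row depends on $\theta\in[-1,1]^M$, and the kernels at $\theta=0$ have floor $p$. We require three properties.

- **(C1)** At every reachable joint state, at most $K$ arms are in cells. If some arm is in a cell, the actions of arms outside cells have no effect.
- **(C2)** Each of the $N'$ arms has a component whose conditional transition law is always within $2\varepsilon$, in $\ell_1$, of a fixed irreducible chain. That chain has expected hitting times at most $\Lambda^C$. Each cell corresponds to one value of the component, with stationary probability $\omega$.
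- **(C3)** Let $V_0$ be the optimal feasible value at $\theta=0$. Under some optimal policy and from every reachable state,
$$\mathbb E_{\mathbf P^0}\sum_h\gamma^{h+1}\sum_{i\text{ in a cell}}\big|(u_{s_{h,i}}\otimes\mathbf P^0_{-i})V_0\big|\ge G,\qquad\text{where }G\ge\Lambda^{-C}.$$

**Lemma 5.8.** *Under (C1)–(C3), every learner has an admissible instance on which*

$$\mathbb E\,\mathrm{Reg}_{\rm hard}\ge cG\Big(\frac{qB}{N'\omega\log(8M)}\Big)^{1/3}T^{2/3}.$$

**Lemma 5.9.** *For the walk of Section 4.1 with $\theta=0$, let $U(x)$ be the value at timer $0$ and position $x$. From every initial state,*

$$\mathbb E\sum_h\gamma^{h+1}\mathbf 1\{\text{timer}=k\text{ at time }h\}\,|U(x_h+1)-U(x_h-1)|\ge cH\ell/q.$$

### 5.5 Regret at a Single Step

Here values refer to the normalized reward $r$, and $V^*$ is the optimal feasible value. Put $D=D(S^N)$ and $\gamma'=1-1/(2H)$. Let $\chi_t$ equal $b$ at known pairs and $H$ elsewhere, and define

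$$\Phi_t=\mathbb E^{\pi_t}_{\mathbf P_t}\sum_h(\gamma')^h\chi_t(\mathbf s_h,\mathbf a_h).$$

**Lemma 5.10.** *Suppose that $\eta\le1/(NS^2)$. With probability at least $1-1/T$, for all $t$ and all states,*

$$V^*_{\mathbf P_t}-V^{\pi_t}_{\mathbf P_t}\le CH(\eta+D\Delta)+2\Phi_t,$$

*where $\Delta$ is the variation, summed over arms, within the window containing $t$.*

## 6 Limitations

Theorem 5.1 applies to the proxy of [1], but our upper bound covers that proxy only when $\lambda_t^*$ is a known constant. We claim no upper bound for a multiplier that varies with the state.

Under a hard budget, the learner takes time exponential in $N$, and the bounds differ by factors depending on $N$. For $1<K<N$, the exponent of $S$ inside $D$ is only shown to lie between $N-K+1$ and $N$. The learner knows $B$ and $p$, and the lower bounds need enough states to store timers.

## 7 Conclusion

A floor on the transition probabilities lowers the horizon exponent of dynamic regret from $5/3$ to $3/2$, and to $4/3$ when there are few states. At a fixed multiplier, the relevant state count is that of one arm. Under a hard budget it can be that of the whole system, so decoupling the arms can understate the statistical cost of drift by a polynomial factor in the horizon.

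## A Useful Lemmas

**Freedman's inequality [21].** Suppose that a martingale starts at zero, has increments bounded in absolute value by $a$, and has total conditional variance at most $\sigma^2$. With probability at least $1-2e^{-y}$, its absolute value never exceeds $\sqrt{2\sigma^2y}+ay$.

**Proof of Lemma 5.6.** Let $X_h=f(\mathbf s_h)$. Take a convex function $\phi$ on $[0,H]$ with subgradients $\phi'\in[-A,0]$, and put

$$\beta(x,y)=\phi(y)-\phi(x)-\phi'(x)(y-x)\ge0.$$

The conditional drift of $X_h$ is at most one, so

$$\mathbb E\beta(X_h,X_{h+1})\le\mathbb E\phi(X_{h+1})-\mathbb E\phi(X_h)+A.$$

Therefore

$$\sum_h\gamma^h\mathbb E\beta(X_h,X_{h+1})\le(1-\gamma)\sum_h\gamma^h\mathbb E\phi(X_{h+1})-\phi(X_0)+AH\le2AH.$$

The choice $\phi(x)=(H-x)^2$ has $A=2H$ and $\beta=(y-x)^2$. This proves the first claim.

Next take $\phi(x)=\sum_w(w-x)^+$, where $w$ ranges over the values of $f$. Give each summand slope $-1/2$ at its kink, as in Tanaka's formula. Then $A=m$ is valid, and the summand with $w=x$ shows that $\beta(x,y)\ge|y-x|/2$. Hence $\sum_h\gamma^h\mathbb E|\partial f|\le4mH$.

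Using Cauchy–Schwarz for the middle term, we conclude that

$$\mathbb E\sum_h\gamma^h\psi_f\le\min\big\{H^2,\ 2H\sqrt{H/p},\ 4mH/p\big\}.\qquad\square$$

**Proof of Lemma 5.7.** The Bellman equations give $\|f-f'\|_\infty\le\min\{2H,2H^2\delta\}$. Since $D(S^N)\ge\min\{H,1/p\}$, this suffices when $\delta\ge p/2$.

Otherwise, put $u_i=P_i'-P_i$ and $P_i^z=P_i+zu_i$ for $z\in[0,1]$. These kernels have the support of $P_i$ and floor $p/2$. The corresponding value $f_z$ satisfies

$$\frac{df_z}{dz}=\mathbb E_{\mathbf P^z}\sum_h\gamma^{h+1}\sum_i(u_i\otimes\mathbf P^z_{-i})f_z,$$

where the sum stops at absorption. Rewards are non-negative, so $f_z/2$ satisfies the drift condition of Lemma 5.6 for the absorbed chain. The proof of that lemma did not use the product structure. Applying it and (6), with floor $p/2$, bounds the derivative by $16HD(S^N)\delta$. Integrate over $z$. $\square$

## B Proof of Lemma 5.8

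Assume $B>0$. Put $\mathcal L=\log(8M)$ and

$$\varepsilon^3=\frac{qB}{4800N'\omega\mathcal LT},\qquad W=\Big\lfloor\frac q{600\,\omega\varepsilon^2\mathcal L}\Big\rfloor.$$

Kac's return-time formula gives $1/\omega\le1+\Lambda^C$. By (1), both $1/\varepsilon$ and $W$ therefore exceed any fixed power of $\Lambda$ needed below.

Draw an independent uniform $\theta\in\{\pm1\}^M$ for each block of $W$ steps. The total variation is at most $4\varepsilon N'T/W\le B$, so every realization is admissible.

**Step 1: each cell is visited rarely.** Let $Q$ be the chain in (C2), and let $g$ be the expected hitting time of a cell $z$. Kac's formula gives $Qg-g=\mathbf 1_z/\omega-1$. Summing along a block,

$$\frac{\#\{\text{visits to }z\}}\omega-W\le\|g\|_\infty(1+2\varepsilon W)+Z,$$

where $Z$ is a martingale sum with variance at most $W\|g\|_\infty^2$. The first term on the right is at most $W/2$. By Chebyshev's inequality and a union bound, with probability at least $3/4$ no cell is visited more than $2\omega W$ times.

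**Step 2: the signs remain uncertain.** At a visit to $z$, record $+1$, $-1$ or $0$ according as the successor is $s^+$, $s^-$ or neither. Multiply this number by $2a-1$ and call the result $\xi$. Given $\theta$ and the past, $\xi=\pm1$ with probabilities $q\pm\varepsilon\theta_z$, whatever the action.

The posterior log-odds of $\theta_z$ equal $\log\frac{q+\varepsilon}{q-\varepsilon}\sum\xi$, and the coefficient is at most $3\varepsilon/q$. Over at most $2\omega W$ visits, the sum has drift at most $q/(150\varepsilon)$ in absolute value and variance at most $q^2/(150\varepsilon^2\mathcal L)$. By Freedman's inequality, with probability at least $1-1/(4M)$ all its partial sums are bounded in absolute value by

$$\frac q{150\varepsilon}+\frac q{8\varepsilon}+2\mathcal L\le\frac q{3\varepsilon}.$$

The log-odds then lie in $[-1,1]$. Combined with Step 1, this shows that at each time the posterior mean $\bar\theta$ satisfies $\|\bar\theta\|_\infty\le1/2$ with probability at least $1/2$.

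**Step 3: uncertainty causes regret.** Fix a reachable state, and write $V^\pi_\theta$ for the value of $\pi$ under $\mathbf P^\theta$. The joint rows differ from those at $\theta=0$ by at most $2N\varepsilon$. Expanding the product kernel and applying the resolvent identity twice gives

$$\big|V^\pi_\theta-V^\pi_0-\varepsilon\langle\theta,w^\pi\rangle\big|\le8N^3H^3\varepsilon^2,\tag{7}$$

where

$$w^\pi_z=\mathbb E^\pi_{\mathbf P^0}\sum_h\gamma^{h+1}\sum_{i\text{ in cell }z}(2a_{h,i}-1)(u_{s_{h,i}}\otimes\mathbf P^0_{-i})V^\pi_0.$$

Let $\phi(\theta)=\sup_\pi\{V_0^\pi+\varepsilon\langle\theta,w^\pi\rangle\}$, the supremum being over feasible policies. This function is convex. By (C1), the two actions in any cell can be interchanged, so $\phi$ is invariant under sign changes of coordinates.

Take the policy in (C3), and choose its actions in cells to make every summand non-negative. By (C1), this can be done feasibly and leaves the dynamics at $\theta=0$ unchanged. Hence $\phi(\mathbf 1)\ge\phi(0)+\varepsilon G$.

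If $\|\bar\theta\|_\infty\le1/2$, then $2\bar\theta$ is a convex combination of sign vectors, so $\phi(\bar\theta)\le\frac12\phi(0)+\frac12\phi(\mathbf 1)$. By (7), the conditional expected regret of any $\pi_t$ is then at least

$$\phi(\mathbf 1)-\phi(\bar\theta)-16N^3H^3\varepsilon^2\ge\varepsilon G/4.$$

Regret is non-negative on the remaining event. The expected total is therefore at least $\varepsilon GT/8$, and some realization of the signs attains this bound. $\square$

## C Proof of Lemma 5.9

Write $o=o_k$ and $\alpha=\mathbb E\gamma^{\tau_k+1}=1/(1+o)$. At $\theta=0$, the increments in (5) are i.i.d. and independent of the timer. Let $Y$ be the sum of a random number of these increments, where that number equals $n\ge0$ with probability $(1-\alpha)\alpha^n$.

Summing rewards over timer cycles gives

$$U(x)=\frac H\ell\,\mathbb E[(x+Y)\bmod\ell],\qquad \mathbb Ee^{\mathrm i\vartheta Y}=\frac o{o+2q(1-\cos\vartheta)}.$$

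This is the characteristic function of the law

$$\Pr(Y=y)=\tanh(\mu/2)\,e^{-\mu|y|},\qquad 2\sinh(\mu/2)=\sqrt{o/q}.$$

By (3), $\sqrt{o/q}\in[1/\ell,26/\ell]$. Every residue modulo $\ell$ has a representative with $|y|\le\ell/2$, and so has probability at least $c/\ell$.

Put $U'(x)=U(x+1)-U(x-1)$. Its first Fourier coefficient gives

$$\sum_x|U'(x)|\ge\Big|\sum_xU'(x)e^{2\pi\mathrm ix/\ell}\Big|=\frac{\sin(2\pi/\ell)}{\sin(\pi/\ell)}\cdot\frac{Ho}{o+2q(1-\cos(2\pi/\ell))}\ge cH.$$

From any timer state, the $n$-th visit to $k$ has expected weight $\mathbb E\gamma^{h+1}\ge\alpha^n$. It occurs after $n-1$ increments. The quantity in the lemma is therefore at least

$$\frac\alpha{1-\alpha}\,\mathbb E|U'(x_0+Y)|\ge\frac{cH}{o\,\ell}\ge\frac{cH\ell}q.\qquad\square$$

## D Proofs of Theorems 5.1 and 5.2

**Theorem 5.1.** Let $\bar S\ge4$ be the largest power of two not exceeding $S/(3\log_2H)$. Use $K$ copies of the arm in Section 4.1, with separate parameters. The other arms have one state and zero reward.

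Property (C1) is immediate. For (C2), take the whole arm as the component. Its hitting times are polynomial in $\Lambda$, because a timer cycle has mean $2^{k+1}-1\le4H$ and the lazy walk mixes in a number of cycles polynomial in $\ell/q$. By symmetry and (4),

$$\omega=\frac1{\bar S\,\mathbb E[\tau_k+1]}\le\frac{C\ell^2}{\bar SHq}.\tag{8}$$

The value $V_0$ is additive over arms, so Lemma 5.9 gives (C3) with $G=cKH\ell/q$. Lemma 5.8 now yields

$$\mathbb E\,\mathrm{Reg}_{\rm hard}\ge cK^{2/3}H^{4/3}\Big(\frac{\bar S\,(\ell/q)\,B}{\log\Lambda}\Big)^{1/3}T^{2/3}.$$

The stated bound follows from $\ell/q\ge D(\bar S)/4\ge\bar SD(S)/(4S)$ and $\bar S\ge cS/\log\Lambda$.

Applying Lemma 5.8 to the same instance with budget $N$ gives the same bound for unrestricted policies at multiplier zero. An optimal unrestricted policy needs to activate only arms that are in cells. It then never exceeds $K$ activations, and sometimes uses fewer because $k\ge1$. Its Lagrangian value is strictly increasing in $\lambda$, so $\lambda_t^*=0$ at every state. This proves the claim for $\mathrm{Reg}_\star$.

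For $\mathrm{Reg}_\lambda$, use $N$ copies with reward $x/(2\ell)+\lambda a$. The last term cancels the price. $\square$

**Theorem 5.2.** Use the instance of Section 4.2, with $o_k$ defined using $\gamma_*$. Since $H\ge12N^2$, we have $\gamma_*\ge1-1/(4N)$ and $2o_0<1/N$. By (2), we can choose $k'$ with $k'+1\le3\log_2H$ and

$$(1+5/N)^{-1}\le\mathbb E\gamma_*^{\tau_{k'}}\le(1+1/N)^{-1}.\tag{9}$$

Counting the clock, buffer, flag, timers, label and digit, each arm has at most $3N\cdot4\cdot2\cdot(3\log_2H)^2\bar S\le S$ states.

A cell consists of the states of arm 1 in a move slot that have walk timer $k$ and a given pair $(j,x_1)$. Property (C1) holds by construction. The clock, walk timer, label and digit of arm 1 are unaffected by links and faults, so they form the component in (C2). Since $\kappa H_*\ge H$, the upper bound on $\omega$ in (8) still holds. It remains to verify (C3).

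*An optimal policy never lets a clear arm commit a fault.* Fix a deterministic optimal policy at $\theta=0$, and consider a state just after a move slot. Discount values to the start of the next round. Let $Z$ be the expected total of the payments of $1/2$ if no further fault occurs. Avoiding all faults earns at least $Z$.

The link slots are deterministic. If the policy lets a clear arm commit a fault in them, then (9) shows that this arm loses at least $H_*/(2N+2)$. No arm can gain payments through faults, and the position rewards total at most $H_*/(5N)$. The resulting value is at most

$$Z-\frac{H_*}{2N+2}+\frac{H_*}{5N}<Z,$$

which contradicts optimality.

*Gain when all arms are clear.* From a round that starts with all arms clear, no fault ever occurs, and $x$ follows the walk of Section 4.1 with discount $\gamma_*$. At a cell, the values of the two successors differ by $\gamma^{\kappa-1}U'(x)/(5N)$. Lemma 5.9 does not involve the labels, so it applies with $m=\bar S^d$. It gives a gain of at least $cH_*\ell/(Nq)$.

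*Gain from any reachable state.* The next round starts within $\kappa$ slots. From then on, clear arms stay clear and the other penalty timers tick independently. The time until all arms are clear is at most the sum of their hitting times. By (9), its expected discount factor is at least $(1+5/N)^{-N}\ge e^{-5}$. All summands in (C3) are non-negative, so (C3) holds with $G=cH\ell/(N^2q)$.

Lemma 5.8, with $N'=1$, now gives

$$\mathbb E\,\mathrm{Reg}_{\rm hard}\ge cN^{-2}H^{4/3}\Big(\frac{\bar S\,(\ell/q)\,B}{\log\Lambda}\Big)^{1/3}T^{2/3}.$$

Finally, (3) at horizon $H_*\ge H/(3N)$ gives $\ell/q\ge D(\bar S^d)/(12N)$, and $\bar S\ge cS/(N\log^2\Lambda)$. $\square$

## E Proof of Lemma 5.10

Fix a window. Let $\mathbf P$ be its first kernel and let $V=V^*_{\mathbf P}$. Let $\Delta_i$ be the variation of arm $i$ in the window, so that $\Delta=\sum_i\Delta_i$. If $\Delta<p$, supports do not change during the window.

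Let $\tilde P_i(\cdot|s,a)$ be the average of the true rows at the sampled visits. It lies within $\Delta_i$ of the corresponding true row at every time in the window.

**Concentration.** For a joint pair $(\mathbf s,\mathbf a)$, put $f_i(y)=\mathbb E_{\mathbf P}[V(\mathbf s')\mid s_i'=y]$ and $\sigma_i^2=\mathrm{Var}\,f_i(s_i')$. The centred variables $f_i(s_i')$ are orthogonal projections of $V(\mathbf s')$ onto mutually orthogonal subspaces. Hence $\sum_i\sigma_i^2\le v_V$.

The Azuma–Hoeffding inequality, applied to each coordinate of a row, gives

$$\|\hat P_i-\tilde P_i\|_1\le S\sqrt{2\iota/n_i}.\tag{10}$$

If $\Delta\le\rho$, then $P_{t,i}\le2P_i$ throughout the window, and Freedman's inequality gives

$$|(\hat P_i-\tilde P_i)f_i|\le2\sqrt{\sigma_i^2\iota/n_i}+H\iota/n_i.\tag{11}$$

Over all windows, sample sizes, arms and pairs, there are at most $TN(2S^2+(2S)^N)$ events. Each fails with probability at most $2e^{-\iota}$, so all hold with probability at least $1-1/T$. We work on this event. For rows with $n_i\ge n_0$, the right side of (10) is at most $\rho/N$.

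**Case 1: $\Delta>\rho$.** Let $\mathcal V^\pi[\mathbf Q]$ be the value of $\pi$ under kernel $\mathbf Q$ and reward $r+b$, where states at which $\pi$ selects an unknown pair are absorbing with reward $2$. The policy $\pi_t$ maximizes $\mathcal V^\pi[\hat{\mathbf P}]$.

Only rows with $n_i\ge n_0$ matter. Lemma 5.7, with $\delta=2\Delta$, therefore gives

$$\|\mathcal V^\pi[\hat{\mathbf P}]-\mathcal V^\pi[\mathbf P_t]\|_\infty\le32HD\Delta$$

for every deterministic $\pi$. Consequently,

$$V^*_{\mathbf P_t}\le\max_\pi\mathcal V^\pi[\mathbf P_t]\le\mathcal V^{\pi_t}[\mathbf P_t]+64HD\Delta\le V^{\pi_t}_{\mathbf P_t}+2\Phi_t+64HD\Delta.$$

**Case 2: $\Delta\le\rho$.** We have $e^{2\rho/p}\le1+1/(2H)$. At known pairs, the floor thus gives the entrywise inequalities

$$\hat{\mathbf P}\le\big(1+\tfrac1{2H}\big)\mathbf P,\qquad \gamma\hat{\mathbf P}\le\gamma'\mathbf P_t,\qquad \gamma\mathbf P\le\gamma'\mathbf P_t.\tag{12}$$

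*Model error.* We claim that at known pairs

$$|(\hat{\mathbf P}-\mathbf P)V|\le b+w,\qquad w:=\eta\,v_V/H+\Delta(\psi_V+1).\tag{13}$$

Expand the product kernel in the differences $u_i=\hat P_i-P_i$. By (6), (11) and the AM–GM inequality, the linear terms contribute at most

$$\Delta\psi_V+\frac\eta Hv_V+\frac{2H\iota}\eta\sum_i\frac1{n_i}.$$

By (10), the remaining terms contribute at most

$$H\Big(\sum_i\|u_i\|_1\Big)^2\le2H\Delta^2+4HNS^2\iota\sum_i\frac1{n_i}\le\Delta+\frac{4H\iota}\eta\sum_i\frac1{n_i}.$$

The left side of (13) is also at most $2\rho H\le1$, which covers the case $b=1$. This proves (13).

*Approximate optimism.* Let $E_0=\max_\pi\mathbb E^\pi_{\mathbf P}\sum_h\gamma^hw$. Since $V\ge\gamma\mathbf PV$ for every feasible action, Lemma 5.6 applies to every feasible policy. Thus

$$E_0\le\zeta:=4H\eta+5HD\Delta.$$

Put $E=E_0+\zeta$, so that $0\le E\le2\zeta$. The Bellman inequality for $E_0$ and (12) give, at known pairs,

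$$w+\gamma\hat{\mathbf P}E\le E.\tag{14}$$

Consider an action optimal for $V$. If the pair is known, (13) and (14) give $r+b+\gamma\hat{\mathbf P}(V-E)\ge V-E$. If it is unknown, its optimistic value is $2H\ge V-E$. Monotonicity of the optimistic Bellman operator now yields $\bar V\ge V-E$.

*Value of the chosen policy.* Define the non-negative functions

$$F=\bar V-V-E+4\zeta,\qquad Y=V-V^{\pi_t}_{\mathbf P}.$$

Where $\pi_t$ selects a known pair, the Bellman equations and (12)–(14) give

$$\begin{aligned}F+Y&=b+\gamma(\hat{\mathbf P}-\mathbf P)V+(\gamma\hat{\mathbf P}E-E)+4\zeta/H+\gamma\hat{\mathbf P}F+\gamma\mathbf PY\\&\le2b+4\zeta/H+\gamma'\mathbf P_t(F+Y).\end{aligned}$$

Elsewhere, $F+Y\le2H+4\zeta$. Hence $X=(F+Y-8\zeta)^+$ satisfies $X\le2\chi_t+\gamma'\mathbf P_tX$ under $\pi_t$, and so $Y\le8\zeta+2\Phi_t$. By Lemma 5.7, replacing $\mathbf P$ by $\mathbf P_t$ in $Y$ costs at most $32HD\Delta$. $\square$

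## F Proof of Theorem 5.3

Choose

$$W=\min\Big\{T,\ \Big\lceil\big(NL\sqrt{SH}\,T/(DB)\big)^{2/3}\Big\rceil\Big\},$$

with $W=T$ if $B=0$. By (1), $W$ exceeds any fixed power of $\Lambda L$ needed below. In particular, $\eta\le1/(NS^2)$.

Set $\Phi_{T+1}=0$. Summing the Bellman equation of $\Phi_t$ along the trajectory gives

$$\frac1{2H}\,\mathbb E\sum_t\Phi_t(\mathbf s_t)\le\mathbb E\sum_t\chi_t(\mathbf s_t,\mathbf a_t)+\mathbb E\sum_t\|\Phi_t-\Phi_{t+1}\|_\infty.$$

Recorded counts are at least half the current counts, and $0\le\Phi_t\le2H^2$. The right side has four contributions.

- Bonuses total at most $CNSH\iota L/\eta\le C\eta W$ per window.
- Unknown pairs contribute at most $CNSHn_0\le\eta W$ per window.
- Replanning contributes at most $CNSLH^2\le\eta W$ per window.
- Between replannings, changes in $\mathbf P_t$ contribute at most $4H^3B\le WB$ over all $T$ steps.

There are at most $2T/W$ windows, and the terms $\Delta$ in Lemma 5.10 sum over $t$ to at most $WB$. Restoring the reward scale and adding $NH$ for the failure event, we obtain

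$$\mathbb E\,\mathrm{Reg}_{\rm hard}\le CNH\Big(NLT\sqrt{SH/W}+D(S^N)\,WB\Big).\tag{15}$$

Substituting $W$ proves the first bound.

For product policies, $\mathrm{Reg}_\lambda$ is a sum of single-arm regrets. Run Algorithm 1 on each arm with $N=K=1$ and reward $(R_i+\lambda(1-a))/(1+\lambda)$. Use a common window, tuned to variation $B/N$. Inequality (15) holds for each arm with that arm's actual variation, and it is affine in the variation. Summing over arms gives

$$\mathbb E\,\mathrm{Reg}_\lambda\le C(1+\lambda)H\Big(NLT\sqrt{SH/W}+D(S)\,WB\Big).$$

Substituting $W$ proves the second bound. $\square$
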